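# Cartesian P-property and a Polynomial Reduction of Semidefinite Complementarity Problems with Bounded Block Order to the P-matrix LCP

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the complexity of the semidefinite linear complementarity problem (SDLCP) with the Cartesian P-property of Chen and Qi. The number of diagonal blocks is arbitrary, and all but a fixed number of them have order at most a fixed constant. Given rational data and a positive lower bound $\alpha$ on the Cartesian P-modulus, we construct a single P-matrix linear complementarity problem whose solution yields that of the SDLCP to accuracy $\varepsilon$. The construction is deterministic and takes time polynomial in the length of the data, $\log(1/\alpha)$ and $\log(1/\varepsilon)$. This class of nonmonotone SDLCPs is therefore polynomially equivalent to its diagonal special case. Second-order cones of any dimension are also allowed as blocks. The usual route through polyhedral approximation is unavailable: we prove that every $\varepsilon$-approximation of the $3\times3$ semidefinite cone needs $\Omega(\varepsilon^{-1/16})$ linear inequalities, even with auxiliary variables.

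**Keywords:** Cartesian P-property – SDLCP – P-matrix – Polynomial reduction – Polyhedral approximation

## 1. Introduction

Monotone semidefinite linear complementarity problems can be solved to high accuracy by interior-point methods in polynomially many iterations [15]. Much less is known without monotonicity. Gowda and Song [14] introduced several analogues of P-matrices for these problems. Chen and Qi [6] then looked for a nonmonotone class on which numerical methods work, and proposed the Cartesian P-property.

To state it, let $\mathcal S$ be the space of block-diagonal symmetric matrices with $m$ blocks of orders $n_1,\dots,n_m$. For a linear transformation $L:\mathcal S\to\mathcal S$ and $Q\in\mathcal S$, the problem SDLCP$(L,Q)$ asks for $X$ such that
$$X\succeq0,\qquad Y:=L(X)+Q\succeq0,\qquad\langle X,Y\rangle=0 .$$
The transformation has the *Cartesian P-property* if its modulus
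$$\alpha(L):=\min_{\|X\|=1}\ \max_{1\le\nu\le m}\langle X_\nu,L_\nu(X)\rangle \tag{1}$$
is positive, where the subscript $\nu$ selects a block. Chen and Qi proved that the solution is then unique and locally Lipschitz in the data, and that merit function and continuation methods apply. Interior-point methods followed, with iteration bounds that grow with a handicap parameter $\kappa$ [16]. These results do not settle the complexity of the class, since $\kappa$ can be exponential in the length of the input.

When all blocks have order one, we obtain the problem LCP$(M,p)$,
$$z\ge0,\qquad Mz+p\ge0,\qquad z^T(Mz+p)=0,$$
with a P-matrix $M$. We call it the P-LCP. It lies in the complexity class UEOPL [12], and no polynomial algorithm for it is known. Recent work reduces the dependence on the handicap to $\sqrt\kappa$ [17]. It is natural to ask whether the class of Chen and Qi is any harder than this special case.

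We show that it is not, provided that all but a fixed number of the blocks have bounded order. Under this restriction our results are as follows.

(a) Given $0<\alpha\le\alpha(L)$, approximating the solution to accuracy $\varepsilon$ reduces to one P-LCP. The reduction takes time polynomial in the length of the data, $\log(1/\alpha)$ and $\log(1/\varepsilon)$ (Theorem 1). The two problems are polynomially equivalent (Corollary 1).

(b) If $L$ has only the Cartesian $P_0$-property, the same reduction applies to the regularized transformation $L+\varepsilon I$, and no modulus need be supplied (Corollary 2).

Both results allow any number of second-order cones, of any dimensions, as further blocks.

The closest earlier result is that of Borzechowski et al. [4], who proved that the generalized P-matrix LCP, which is a polyhedral problem, is equivalent to the P-LCP. For second-order cones, and hence for blocks of order two, one can return to the polyhedral setting through the approximation of Ben-Tal and Nemirovski [3], whose size is logarithmic in $1/\varepsilon$. For larger blocks, Braun et al. [5] ruled out small linear approximations as the order grows, and Fawzi [11] showed that the $3\times3$ cone has no exact second-order cone representation. We prove that polyhedral approximations of polylogarithmic size already fail to exist at order three (Proposition 2).

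Our reduction is therefore adaptive. Solving a polyhedral relaxation produces one cutting plane for each block. The Cartesian P-property guarantees that one of these cuts is valid, but does not say which. We use a cutting-plane rule whose state is determined by a bounded number of past cuts. A relaxation of polynomial size can then advance this rule on every subsequence of the past cuts at once, including the unknown valid one.

Making progress on an unidentified part of the solution is the idea behind Clarkson's algorithm [7] and its extension to generalized P-matrix LCPs [13]. Running a method on all subsequences is familiar from online learning [2]. Our linear constraints are dual to the rescaled diagonally dominant cones of Ahmadi and Hall [1].

Section 2 states the main theorem and treats polyhedral cones. Section 3 proves the lower bound on polyhedral approximations. Section 4 reduces the conic problem to a sequence of polyhedral ones, and Section 5 combines these into one P-LCP. Section 6 concludes.

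**Notation.** We write $\mathbb S^n$ for the symmetric matrices of order $n$ and $\mathbb S^n_+$ for the positive semidefinite ones. They carry the trace inner product and the Frobenius norm $\|\cdot\|$. Operator norms are written $\|\cdot\|_{\rm op}$, adjoints $A^*$, and dual cones $K^*$. For a real number $a$, $a_+:=\max\{a,0\}$. Rational numbers are encoded in binary, and "length" means encoding length. We use standard facts on P-matrices from [9], and on rational polyhedra and continued fractions from [20].

## 2. Cartesian P-problems and polyhedral relaxations

Let $E=E_1\times\dots\times E_m$, where each $E_\nu$ is a space of real vectors or of symmetric matrices. For a linear transformation $L:E\to E$, define $\alpha(L)$ by (1). We say that $L$ has the *Cartesian $P_0$-property* if every $x\ne0$ has a block with $x_\nu\neq0$ and $\langle x_\nu,L_\nu(x)\rangle\ge0$. Except in Corollary 2, we assume $0<\alpha\le\alpha(L)$. In particular, $L$ is invertible.

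Fix $q\in E$. The variational inequality for $L(x)+q$ over a product of nonempty closed convex subsets of the $E_\nu$ has exactly one solution [10, Proposition 3.5.10]. For a product $K=K_1\times\dots\times K_m$ of closed convex cones, it is the problem
$$\mathrm{CP}(K):\qquad x\in K,\qquad y:=L(x)+q\in K^*,\qquad\langle x,y\rangle=0 .$$
Here $\langle x_\nu,y_\nu\rangle=0$ for every $\nu$. As in [6], it follows that $\alpha\|x\|^2\le\max_\nu\langle x_\nu,-q_\nu\rangle$, so that
$$\|x\|\le\|q\|/\alpha \tag{2}$$
for every choice of the cones.

**Definition 1.** *A representation of order $k$ of a closed convex cone $K_\nu$ is a description*
$$K_\nu=\{x_\nu:\ \text{there is } w_\nu \text{ with } S_j(x_\nu,w_\nu)\succeq0\text{ for all }j\in J_\nu\}$$
*by finitely many rational linear maps $S_j$ into symmetric matrices of order at most $k$, such that*

*(i) a rational point $(x_\nu^\circ,w_\nu^\circ)$ is given with $S_j(x^\circ_\nu,w^\circ_\nu)\succeq I$ for all $j\in J_\nu$;*

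*(ii) $\sum_{j\in J_\nu}\operatorname{tr}S_j(x_\nu,w_\nu)=\langle c_\nu,x_\nu\rangle$ identically, for some $c_\nu\in E_\nu$.*

*Example 1.* For $n\le k$, the cone $\mathbb S^n_+$ has the representation $S(X)=X$. The second-order cone $\{x: x_0\ge(x_1^2+\dots+x_r^2)^{1/2}\}$ has the representation of order two
$$\begin{pmatrix}x_0&x_i\\x_i&w_i\end{pmatrix}\succeq0\quad(1\le i\le r),\qquad x_0-\sum_{i=1}^r w_i\ge0 .$$
Condition (i) holds with $x_0=r+1$, $x_i=0$ and $w_i=1$. The traces sum to $(r+1)x_0$.

Our main result is the following.

**Theorem 1.** *Fix integers $k\ge1$ and $\ell\ge0$. Consider inputs consisting of rational $L,q,\alpha,\varepsilon$, with $0<\alpha\le\alpha(L)$ and $0<\varepsilon\le1$, and cones $K_1,\dots,K_m$. Each cone is given by a representation of order $k$, except for at most $\ell$ cones, which may be semidefinite cones of any order.*

*There is a deterministic polynomial-time algorithm that constructs a rational P-matrix $M$, a rational vector $p$ and a rational affine map $\Phi$ such that*
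$$\|\Phi(z)-x^*\|\le\varepsilon,$$
*where $z$ solves LCP$(M,p)$ and $x^*$ solves CP$(K)$.*

The proof is completed in Section 5. Throughout, $y^*:=L(x^*)+q$. We begin with the source of our cutting planes.

**Lemma 1.** *Let $P\supseteq K$ be a product of closed convex cones, and let $x$ solve CP$(P)$. Then, for some $\nu$,*
$$\langle x_\nu,y^*_\nu\rangle\le-\alpha\|x-x^*\|^2 .$$

*Proof.* Let $y=L(x)+q$. By (1) and blockwise complementarity, some $\nu$ satisfies
$$\alpha\|x-x^*\|^2\le\langle x_\nu-x^*_\nu,\,y_\nu-y^*_\nu\rangle=-\langle x_\nu,y^*_\nu\rangle-\langle x^*_\nu,y_\nu\rangle .$$
The last inner product is nonnegative because $x^*_\nu\in P_\nu$ and $y_\nu\in P_\nu^*$. □

Next consider nonempty polyhedra
$$P_\nu=\{x_\nu:\ A_\nu x_\nu+B_\nu w_\nu\ge b_\nu\text{ for some }w_\nu\}. \tag{3}$$
Let $A$ and $B$ be the corresponding block-diagonal maps, and let $\bar x$ solve the variational inequality over $\prod_\nu P_\nu$. By linear programming duality, $\bar x$ is characterized by the existence of $\bar w,\bar z$ with
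$$L(\bar x)+q=A^*\bar z,\qquad B^T\bar z=0,\qquad 0\le\bar z\ \perp\ \bar s:=A\bar x+B\bar w-b\ge0 . \tag{4}$$

**Proposition 1.** *For every $\delta>0$,*
$$M_\delta:=AL^{-1}A^*+\delta^{-1}BB^T+\delta I$$
*is a P-matrix. If $z$ solves LCP$(M_\delta,-AL^{-1}q-b)$ and $x:=L^{-1}(A^*z-q)$, then every solution of (4) satisfies*
$$\alpha\|x-\bar x\|^2\le\tfrac{\delta}{4}\big(\|\bar w\|^2+\|\bar z\|^2\big). \tag{5}$$

*Proof.* Let $\zeta\ne0$ and $\xi=L^{-1}A^*\zeta$. For each block,
$$\langle\zeta_\nu,(M_\delta\zeta)_\nu\rangle=\langle\xi_\nu,L_\nu(\xi)\rangle+\delta^{-1}\|B_\nu^T\zeta_\nu\|^2+\delta\|\zeta_\nu\|^2 . \tag{6}$$
If $\xi\neq0$, the first term is positive for some $\nu$. If $\xi=0$, the sum is positive whenever $\zeta_\nu\ne0$. In both cases some coordinate has $\zeta_i(M_\delta\zeta)_i>0$. Hence $M_\delta$ is a P-matrix.

Put $w=\delta^{-1}B^Tz$. The slack vector of the LCP is $s=Ax+Bw+\delta z-b$. Complementarity and (4) give, for every $\nu$,
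$$0\ge\langle z_\nu-\bar z_\nu,s_\nu-\bar s_\nu\rangle=\langle x_\nu-\bar x_\nu,L_\nu(x-\bar x)\rangle+\delta\langle w_\nu,w_\nu-\bar w_\nu\rangle+\delta\langle z_\nu,z_\nu-\bar z_\nu\rangle .$$
Now use $\langle a,a-\bar a\rangle\ge-\|\bar a\|^2/4$ and (1). □

Suppose that the data are rational. The solutions of (4) with a prescribed complementarity pattern form a rational polyhedron, so (4) has a solution of polynomial length. By (5), one can choose $\delta$ of polynomial length such that $\bar x$ is recovered exactly, by continued fractions, from polynomially many binary digits of $z$. This choice depends only on $\alpha$ and on an upper bound for the length of the data.

We use the term *polyhedral call* for the following operation: submit rational cones of the form (3), with $b=0$, and receive the exact solution of CP$(P)$. All calls use the same $L$ and $q$. We have just shown that each call reduces to one P-LCP.

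## 3. Limits of polyhedral approximation

In view of Proposition 1, one might replace every semidefinite block by a polyhedral approximation. A polynomial reduction of this kind would need approximations of size polynomial in $\log(1/\varepsilon)$. They do not exist.

**Proposition 2.** *Let $0<\varepsilon\le1$, and let $P=\{X\in\mathbb S^3: AX+Bw\ge0\text{ for some }w\}$ be described by $r$ inequalities. If*
$$\mathbb S^3_+\subseteq P\subseteq\{X:\ X+\varepsilon(\operatorname{tr}X)I\succeq0\},$$
*then $r\ge\varepsilon^{-1/16}/15$.*

The proof combines the factorization argument of Yannakakis [21] with the classical smoothing property of the Radon transform. Comparing point–line incidences at two scales is also the idea of the high–low method in [8].

*Proof.* For $u\in\mathbb R^3$, choose $w$ with $f(u):=A(uu^T)+Bw\ge0$. For $v\in\mathbb R^3$, the functional $v^TXv+\varepsilon\|v\|^2\operatorname{tr}X$ is nonnegative on $P$. By Farkas' lemma it equals $g(v)^T(AX+Bw)$ for some $g(v)\ge0$. Choices of least norm make $f$ and $g$ measurable, and
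$$\sum_{i=1}^r f_i(u)g_i(v)=\langle u,v\rangle^2+\varepsilon\|u\|^2\|v\|^2 . \tag{7}$$

Take $u=(1,x,y)$ and $v=(-b,-a,1)$, with $x,a,b\in[0,1]$ and $y\in[0,3]$. Then $\langle u,v\rangle=y-ax-b$ and $\|u\|^2\|v\|^2\le33$, so the right side of (7) is at most $42$. On these two rectangles put
$$F_i(x,y)=f_i(u)^{1/8},\qquad H_i(a,b)=g_i(v)^{1/8},$$
and extend both functions by zero. Discard the indices for which either function vanishes identically. For the others, $\sup F_i\cdot\sup H_i\le2$, and hence $\|F_i\|_{L^2}\|H_i\|_{L^2}\le2\sqrt3$.

Let $(\mathcal RF)(a,b)=\int F(x,ax+b)\,dx$, and let a hat denote the Fourier transform in the second variable. Then
$$\widehat{\mathcal RF}(a,\xi)=\int e^{2\pi iax\xi}\hat F(x,\xi)\,dx .$$
Plancherel's theorem, applied in each variable, gives for $z>0$
$$\iint|\mathcal RF(a,b+z)-\mathcal RF(a,b)|^2\,da\,db=\iint\frac{|e^{2\pi iz\xi}-1|^2}{|\xi|}\,|\hat F(x,\xi)|^2\,dx\,d\xi\le4\pi z\|F\|_{L^2}^2 .$$
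By the Cauchy–Schwarz inequality, the functions
$$h_i(z):=\int_{[0,1]^3}F_i(x,ax+b+z)\,H_i(a,b)\,dx\,da\,db$$
therefore satisfy $h_i(z)\le h_i(0)+13\sqrt z$.

Equation (7) gives $h_i(0)\le(33\varepsilon)^{1/8}\le2\varepsilon^{1/8}$. Since $t\mapsto t^{1/8}$ is subadditive, it also gives $\sum_ih_i(z)\ge z^{1/4}$ for $0<z\le1$. Taking $z=\varepsilon^{1/4}$ yields $\varepsilon^{1/16}\le15\,r\,\varepsilon^{1/8}$. □

## 4. Reduction to a sequence of polyhedral problems

Although no small polyhedral cone approximates a block everywhere, a small one that suffices for the given instance can be found.

**Proposition 3.** *Under the assumptions of Theorem 1, a deterministic polynomial-time algorithm with polyhedral calls finds a point within $\varepsilon$ of $x^*$.*

We need one lemma on determinants. Let $G\succ0$ have order $n$. A matrix $W$ is a *frame* for $G$ if
$$\|G^{1/2}W-I\|_{\rm op}\le\frac1{12n^2}.$$
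Its *test vectors* are the $n^2$ vectors $We_i$ and $W(e_i\pm e_j)$, $i<j$. For $G=I$ we always take $W=I$.

If $G\preceq\mu I$ and $\det G\ge1$, the eigenvalues of $G$ lie in $[\mu^{1-n},\mu]$. Rounding $G^{-1/2}$ then gives a frame whose length is polynomial in $n$ and $\log\mu$, regardless of the length of $G$. All frames below are of this kind.

**Lemma 2.** *Let $0\neq S\in\mathbb S^n$ satisfy $u^TSu\ge0$ for all test vectors $u$ of a frame for $G$. If*
$$\frac1{8n}\le\lambda\,\|G^{-1/2}SG^{-1/2}\|\le\frac1{4n},$$
*then $G+\lambda S\succ0$ and*
$$\ln\det(G+\lambda S)\ge\ln\det G+\frac1{32n^2}.$$

*Proof.* Put $U=G^{-1/2}SG^{-1/2}$ and $U'=W^TSW$. The hypothesis gives $U'_{ii}\ge0$ and $|U'_{ij}|\le(U'_{ii}+U'_{jj})/2$. Thus $\|U'\|\le\sum_{i,j}|U'_{ij}|\le n\operatorname{tr}U'$.

We have $U'=V^TUV$ with $V=G^{1/2}W$, so $\|U'-U\|\le\|U\|/(4n^2)$. Therefore
$$\operatorname{tr}U\ge\frac{\|U'\|}{n}-\sqrt n\,\|U'-U\|\ge\frac{\|U\|}{2n}.$$
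Let $s=\lambda\|U\|\le1/4$. Then $I+\lambda U\succ0$. Since $\ln(1+a)\ge a-a^2$ for $|a|\le1/2$,
$$\ln\det(I+\lambda U)\ge\frac{s}{2n}-s^2\ge\frac{s}{4n}\ge\frac1{32n^2}.\qquad\square$$

*Proof of Proposition 3.* We first treat $\ell=0$, and then use induction on $\ell$.

*The algorithm for $\ell=0$.* Let $J$ be the disjoint union of the sets $J_\nu$, and let $d=k(k+1)/2$. Write $c=(c_\nu)$ and $x^\circ=(x^\circ_\nu)$. Choose an integer $R\ge1$ of polynomial length such that
$$R\ge\|c\|\,\|q\|/\alpha,\qquad R\ge\|x^\circ\|\,\|q\|\,(1+\|L\|_{\rm op}/\alpha).$$
Set
$$\theta=\frac{\alpha\varepsilon^2}{|J|R},\qquad\mu=k+\frac R\theta,\qquad T=1+64k^3|J|\lceil\log_2\mu\rceil .$$

Round $t$ will produce a point $x^t$ and matrices $S_j^t$, $j\in J$. For a set $\sigma$ of completed rounds, define
$$\mathcal G_j(\sigma)=\Big\{G=I+\sum_{s\in\sigma}\lambda_sS_j^s:\ \ \lambda\ge0,\ \ 0\preceq G\preceq\mu I\Big\}.$$
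This set is compact and convex, and it contains $I$. By strict concavity of $\ln\det$, it has a unique element $G_j(\sigma)$ of largest determinant, and $\det G_j(\sigma)\ge1$.

For $t=1,\dots,T$, perform the following steps.

1. For each $j\in J$ and each $\sigma\subseteq\{1,\dots,t-1\}$ with $|\sigma|\le d$, compute a frame for $G_j(\sigma)$. The empty set is included. Let $\mathcal U_j^t$ consist of all test vectors obtained for the index $j$.
2. In the representations of the cones, replace each condition $S_j\succeq0$ by the linear inequalities $u^TS_ju\ge0$, $u\in\mathcal U_j^t$. This defines a product $P^t\supseteq K$ of polyhedral cones.
3. Obtain the solution $x^t$ of CP$(P^t)$ by a polyhedral call. By linear programming, find auxiliary variables $w^t$ certifying $x^t\in P^t$. Put $S_j^t=S_j(x^t_\nu,w^t_\nu)$ for $j\in J_\nu$.

Finally, return an iterate that lies within $2\varepsilon$ of more than half of $x^1,\dots,x^T$.

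*Every inaccurate round supplies a valid cut.* Since $y^*_\nu\in K_\nu^*$, the minimum of $\langle y^*_\nu,x_\nu\rangle$ over the representation of $K_\nu$ is zero. This semidefinite program is strictly feasible by Definition 1(i), so its dual optimum is attained. Hence there are matrices $Z_j\succeq0$ with
$$\sum_{j\in J_\nu}\langle S_j(x_\nu,w_\nu),Z_j\rangle=\langle x_\nu,y_\nu^*\rangle\qquad\text{for all }x_\nu,w_\nu . \tag{8}$$
Evaluating (8) at $(x^\circ_\nu,w^\circ_\nu)$ and using (2), we get $\operatorname{tr}Z_j\le R$.

The test vectors for $\sigma=\emptyset$ include the unit vectors, so $\operatorname{tr}S_j^t\ge0$. Definition 1(ii) and (2) then give $\operatorname{tr}S_j^t\le R$.

Call round $t$ *valid for $j$* if
$$\langle S_j^t,Z_j+\theta I\rangle<0 .$$
This notion is used only in the analysis. Suppose that $\|x^t-x^*\|>\varepsilon$. By Lemma 1 and (8), some $j$ satisfies
$$\langle S_j^t,Z_j\rangle<-\alpha\varepsilon^2/|J|=-\theta R\le-\theta\operatorname{tr}S_j^t .$$
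So round $t$ is valid for this $j$.

*Few rounds are valid for a given index.* Let round $t$ be valid for $j$, and let $V$ be the set of earlier rounds that are valid for $j$. Put $G=G_j(V)$.

The matrices $S_j^s$ lie in a space of dimension at most $d$. By Carathéodory's theorem for cones, $G\in\mathcal G_j(\sigma)$ for some $\sigma\subseteq V$ with $|\sigma|\le d$. Since $\mathcal G_j(\sigma)\subseteq\mathcal G_j(V)$, it follows that $G=G_j(\sigma)$. Thus Step 1 has computed a frame for $G$, although $V$ is unknown to the algorithm.

Validity implies $S_j^t\neq0$. Lemma 2 therefore gives $\lambda>0$ such that $G':=G+\lambda S_j^t\succ0$ and
$$\ln\det G'\ge\ln\det G+\frac1{32k^2}.$$
The matrix $G'-I$ is a nonnegative combination of matrices from rounds valid for $j$. Hence
$$\theta\operatorname{tr}G'\le\langle G',Z_j+\theta I\rangle\le\operatorname{tr}(Z_j+\theta I)\le R+k\theta . \tag{9}$$
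It follows that $G'\preceq\mu I$, and so $G'\in\mathcal G_j(V\cup\{t\})$.

Each valid round thus increases $\ln\det G_j(V)$ by at least $1/(32k^2)$. This quantity starts at zero and never exceeds $k\ln\mu$. Consequently at most $32k^3\ln\mu$ rounds are valid for $j$.

Summing over $j$, fewer than $T/2$ iterates are farther than $\varepsilon$ from $x^*$. Every other iterate qualifies as an output. Conversely, any qualifying iterate lies within $2\varepsilon$ of an accurate one, and hence within $3\varepsilon$ of $x^*$. Running the algorithm with $\varepsilon/3$ gives the required accuracy.

*Running time.* Each round uses at most $|J|(T+1)^d$ frames. Their lengths are bounded in terms of $k$ and $\log\mu$ alone. So the lengths of $P^t$, $x^t$, $w^t$ and $S_j^t$ have one polynomial bound that holds for all $t$.

The matrix $G_j(\sigma)^{-1/2}$ is defined by a first-order formula over the reals. The numbers of variables and polynomials in this formula, and their degrees, depend only on $k$. Sentences of such bounded format can be decided in time polynomial in the length of their coefficients [19]. Bisection on the entries therefore computes a frame in polynomial time. This settles $\ell=0$.

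*Large blocks.* Assume the result for $\ell-1$, and let $K_1=\mathbb S^n_+$ with $n$ unrestricted. Write $Y^*=y_1^*$. Using (2), choose an integer $R$ of polynomial length with $R\ge\operatorname{tr}Y^*$ and $R\ge\sqrt n\,\|q\|/\alpha+2n$. Now set
$$\eta=\min\Big\{\frac\varepsilon2,\frac{\alpha\varepsilon^2}{12R}\Big\},\qquad\theta=\min\Big\{\eta,\frac{\alpha\eta^2}{3R}\Big\},\qquad\mu=n+\frac R\theta .$$

Start with $G=I$. In each round, replace $K_1$ by the cone defined by $u^TXu\ge0$ for the test vectors $u$ of a frame for $G$. This cone has a representation of order one, with a multiple of $I$ as the point in Definition 1(i). Let $x$ solve the resulting problem. By induction, we can compute $\tilde x$ with $\|\tilde x-x\|\le\theta$. Denote the first blocks of $x$ and $\tilde x$ by $X$ and $\tilde X$.

For $\nu\ne1$ we have $\langle x_\nu,y^*_\nu\rangle\ge0$. Lemma 1 therefore gives
$$\langle X,Y^*\rangle\le-\alpha\|x-x^*\|^2, \tag{10}$$
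which also holds trivially if $x=x^*$.

If $\tilde X\succeq-2\eta I$, return $\tilde x$. In this case $X\succeq-3\eta I$, so (10) gives $\|x-x^*\|\le\varepsilon/2$. Hence $\|\tilde x-x^*\|\le\varepsilon$.

Otherwise $X$ has an eigenvalue below $-\eta$, and so $\|x-x^*\|>\eta$. Put $S=\tilde X+\theta I$. Then $X\preceq S\preceq X+2\theta I$. Thus $S$ satisfies the test inequalities, $\operatorname{tr}S\le R$, and
$$\langle S,Y^*+\theta I\rangle<-\alpha\eta^2+3\theta R\le0 .$$
Replace $G$ by $G+\lambda S$, where $\lambda$ is a power of two satisfying the hypothesis of Lemma 2.

As in (9), we always have $G\preceq\mu I$. There are therefore at most $32n^3\ln\mu$ updates. The frames again have uniformly bounded polynomial length, and hence so do the terms $\lambda S$. The matrix $G$ is an explicit sum of polynomially many such terms, and its inverse square root can be approximated in polynomial time. This completes the induction. □

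*Remark 1.* Suppose that $L$ also has the Cartesian $P_*(\kappa)$-property:
$$\sum_\nu g_\nu+4\kappa\sum_\nu(g_\nu)_+\ge0\qquad\text{for all }\xi,\text{ where } g_\nu=\langle\xi_\nu,L_\nu(\xi)\rangle .$$
The left side does not decrease when a term $g_\nu$ is increased or split into summands. By (6), every matrix $M_\delta$ is then a $P_*(\kappa)$-matrix. So the problem in Proposition 3 is solved by polynomially many LCPs of handicap at most $\kappa$. Bounds on the dependence on $\kappa$ for LCPs, such as that of [17], carry over up to polynomial factors in the input length.

## 5. Reduction to a single P-matrix LCP

The matrices in the polyhedral calls depend on earlier answers. To combine the calls, we first move this dependence into the constant vectors.

*Proof of Theorem 1.* Take the algorithm of Proposition 3 with accuracy $\varepsilon/2$. Round its output to a fixed-point binary format, with a further error of at most $\varepsilon/2$. After clearing denominators and padding, we may assume the following for a polynomially bounded integer $N$ known in advance:

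- there are exactly $N$ calls;
- each block of each call has $N$ inequalities and $N$ auxiliary variables;
- all coefficients are integers of absolute value less than $2^N$.

By the discussion after Proposition 1, there is an integer $\rho$ of polynomial length such that every such call has a solution of (4) in which all coordinates of $\bar x$ and $\bar w$ are at most $\rho$ in absolute value.

*One matrix for all calls.* Write each coefficient as $\sum_{h<N}2^h(\beta_h-\beta'_h)$ with bits $\beta_h,\beta_h'$. For every bit $\beta$ of a coefficient of a variable $v$, introduce a new auxiliary variable $v_\beta$ with the McCormick inequalities [18]
$$|v_\beta|\le\rho\beta,\qquad|v-v_\beta|\le\rho(1-\beta).$$
For $\beta\in\{0,1\}$, they say exactly that $v_\beta=\beta v$ and $|v|\le\rho$. Replace each product of a coefficient with $v$ by $\sum_h2^h(v_{\beta_h}-v_{\beta_h'})$.

The result is a product of polyhedra of the form (3). It is contained in the submitted cone and contains $\bar x$, so $\bar x$ also solves its variational inequality. Its matrices $A$ and $B$ do not depend on the bits, and its vector $b$ is affine in them.

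Proposition 1, with one sufficiently small $\delta$, now supplies a fixed P-matrix $M_0$. Every call is answered from polynomially many binary digits of the solution of LCP$(M_0,p(\beta))$, where $p(\beta)$ is affine in the bits. The coordinates of this solution have numerators and denominators below $2^{N'}$, for a polynomially bounded $N'$ independent of the bits.

*The computation between calls.* If $a$ is an affine function of earlier variables, the scalar problem $0\le\zeta\perp\zeta-a\ge0$ computes $\zeta=a_+$. The NAND of two bits equals $1-(\beta+\beta'-1)_+$. Hence scalar problems of this kind simulate Boolean circuits. They therefore simulate, with polynomial overhead, all the computation between calls, including the continued fraction step.

They also extract binary digits from the answers. Let $z_i$ be a coordinate of an answer, and let $\gamma$ be an integer multiple of $2^{-r}$. If $z_i<\gamma$, then $\gamma-z_i\ge2^{-N'-r}$. Consequently
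$$\big(1-2^{N'+r}(\gamma-z_i)_+\big)_+$$
equals $1$ if $z_i\ge\gamma$ and $0$ otherwise. In binary search, the threshold $\gamma$ is affine in the digits already found. Thus $2(N'+r)$ scalar problems yield $z_i$ to $r$ binary places.

*Assembly.* List the scalar problems and the $N$ copies of LCP$(M_0,\cdot)$ in the order of execution. The constant vector of each is affine in the variables of its predecessors. Together they form one problem LCP$(M,p)$, constructible in polynomial time.

The matrix $M$ is block lower triangular, with diagonal blocks $1$ and $M_0$. Each principal minor of $M$ is a product of principal minors of these blocks, so $M$ is a P-matrix. By induction along the list, its unique solution reproduces the run of the algorithm. The output is an affine function $\Phi$ of the output bits, and hence of that solution. □

For the converse reduction, and for the $P_0$ case, we need a lower bound on the modulus.

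**Lemma 3.** *Suppose that all principal minors of $C\in\mathbb R^{m\times m}$ are at least $\gamma$, where $0<\gamma\le1$. Then every unit vector $\xi$ satisfies*
$$\max_i\ \xi_i(C\xi)_i\ge\frac{\gamma^2}{m(1+\|C\|_{\rm op})^{2m-2}} .$$

*Proof.* The maximum is positive because $C$ is a P-matrix. Write it as $\tau^2$ with $\tau>0$. For each $i$, either $\xi_i$ and $(C\xi)_i$ have opposite signs, or one of them has absolute value at most $\tau$. So there is a diagonal matrix $\Theta$ with entries in $[0,1]$ such that $D:=\Theta+(I-\Theta)C$ satisfies $\|D\xi\|\le\sqrt m\,\tau$.

The determinant of $D$ is a convex combination of $1$ and the principal minors of $C$. Also $\|D\|_{\rm op}\le1+\|C\|_{\rm op}$. Hence the least singular value of $D$ is at least $\gamma/(1+\|C\|_{\rm op})^{m-1}$, and the claim follows. □

**Corollary 1.** *For fixed $k$ and $\ell$, the problem of finding a point within $\varepsilon$ of $x^*$, for the inputs of Theorem 1, is equivalent to the exact P-LCP under polynomial-time many-one reductions of search problems.*

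*Proof.* Theorem 1 gives one direction. A rational P-LCP is itself an input with blocks of order one. Its principal minors are positive rationals of polynomial length, so Lemma 3 supplies an admissible $\alpha$ of polynomial length. The exact solution is recovered by continued fractions from an approximation whose accuracy $\varepsilon$ has polynomial length. □

**Corollary 2.** *Let the cones be as in Theorem 1, with $k$ and $\ell$ fixed. Let $L$, $q$ and $\varepsilon\in(0,1]$ be rational, and let $L$ have the Cartesian $P_0$-property. Then approximating the solution for $(L+\varepsilon I,q)$ to accuracy $\varepsilon$ reduces in polynomial time to one P-LCP.*

*Proof.* Write a unit vector $x\in E$ as $\sum_\nu\xi_\nu v_\nu$, with unit vectors $v_\nu\in E_\nu$. The matrix $C$ with entries $C_{\nu\nu'}=\langle v_\nu,L(v_{\nu'})\rangle$ is a $P_0$-matrix, and $\|C\|_{\rm op}\le\|L\|_{\rm op}$. Hence the principal minors of $C+\varepsilon I$ are at least $\varepsilon^m$. By Lemma 3,
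$$\alpha(L+\varepsilon I)\ge\frac{\varepsilon^{2m}}{m(2+\|L\|_{\rm op})^{2m-2}} .$$
This gives an admissible $\alpha$ of polynomial length, and Theorem 1 applies. □

## 6. Conclusion

When all but a fixed number of the blocks have bounded order and a lower bound on the modulus is given, solving a Cartesian P-SDLCP to high accuracy is polynomially equivalent to solving a P-matrix LCP. A polynomial algorithm for P-matrices would thus solve all these problems, together with Cartesian P-problems over arbitrary products of second-order cones. This holds even though a block of order three has no polyhedral approximation of polylogarithmic size.

The reduction is meant to classify these problems rather than to serve as a practical method. Its exponent grows with $k$ and $\ell$, and the dependence on $k$ enters through the enumeration of sets of at most $k(k+1)/2$ cuts. We have not determined whether the equivalence persists when there are arbitrarily many blocks of unbounded order.
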